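# Attaining the Optimal Level of Feature Vector Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A noisy feature vector indexed by a graph can be regularized by averaging it over clusters. Fan, Kon and Raphael showed that along a hierarchy of clusterings the error first falls and then rises, so that an intermediate level is best. That level depends on the unobserved signal and noise. We show that the minimal error can nevertheless be attained from the noisy vector, and we determine how much must be known about the noise. Let the noise be Gaussian, possibly correlated, with an unknown covariance between $aI$ and $bI$. If $b/a<2$ is fixed, then under their hypotheses a computable estimate is at least as accurate as the best level in hindsight, with probability tending to one as $b\to0$. For arbitrary signals on $n$ vertices, and hierarchies with bounded growth ratios, we find the minimax excess over the best level up to constant factors. In units of $b$ it is bounded if $b<2a$, of order $\log^2n$ if $b=2a$, and linear in $n$ if $b>2a$. In the last case we find the exact constant. We also replace the growth hypothesis of the original theorem by a necessary and sufficient one.

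## 1. Introduction

The coordinates of a feature vector in machine learning often come with a prior notion of proximity. Genes, for example, are linked by protein interactions, and linked genes tend to have similar expression. Averaging over nearby coordinates then removes noise at the cost of some bias. One must decide how much to average, and in an unsupervised setting there are no class labels to guide the decision.

**Regularization of feature vectors.** Following [1], we regard a feature vector as a function $f$ on a graph $G$ with $n\ge2$ vertices, and we observe $y=f+\eta$. Let $A_0,\dots,A_T$ be successively finer clusterings of $G$, with $k_t=|A_t|$ clusters. Write $y_t$ and $f_t$ for the averages of $y$ and $f$ over the clusters of $A_t$. The squared Euclidean error at level $t$ is
$$L_t=\|y_t-f\|^2 .$$
The main theorem of [1] (Theorem 3 there) assumes white Gaussian noise and
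$$k_{t+1}\ge C_0k_t,\qquad \|f_t-f\|-\|f_{t+1}-f\|\ge K(t)\qquad(0\le t<T),\tag{1.1}$$
for a fixed $C_0>1$ and a fixed positive function $K$. It concludes that for small noise and large graphs, $L_t$ is likely to decrease for small $t$ and increase for large $t$. It gives no way to reach the minimum, and in [1] the level is chosen through a later supervised task.

We ask whether the minimum can be reached without supervision. Our noise model is
$$\eta\sim N(0,\Sigma),\qquad aI\le\Sigma\le bI,\qquad \rho=b/a,\tag{1.2}$$
where $0<a\le b$ are known and $\Sigma$ is not. Our first improvement is the following, stated more precisely in Section 3.

**Theorem 2**: *Fix $\rho<2$. There is a convex combination $\hat f$ of $y_0,\dots,y_T$, computed from $y,a,b$, such that*
$$P\Big(\|\hat f-f\|\le\min_t\|y_t-f\|\Big)\to1\qquad(b\to0),$$
*uniformly over all graphs, hierarchies, signals and covariances satisfying (1.1) and (1.2). For white noise the clusterings need not be nested.*

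Our main result drops (1.1). Define the *excess* of an estimate $\hat f=\hat f(y)$, and the *price* of unsupervised regularization, by
$$\operatorname{exc}(\hat f)=\|\hat f-f\|^2-\min_tL_t,\qquad \mathcal R=\inf_{\hat f}\ \sup_{f,\Sigma}\ E\,[\operatorname{exc}(\hat f)]_+ .$$
The infimum is over all estimates, and the supremum is over all $f$ and all $\Sigma$ satisfying (1.2). Put
$$n_\rho=\begin{cases}\min\{n,(2-\rho)^{-2}\},&\rho<2,\\ n,&\rho\ge2,\end{cases}\qquad\quad \omega=\begin{cases}0,&\rho\le2,\\ \dfrac{\rho-2}{2(\rho-1)},&\rho>2.\end{cases}$$
Throughout, $c$ and $C$ are positive absolute constants, and subscripts indicate any dependence on parameters.

**Theorem 4**: *(i) For every hierarchy and all $0<a\le b$,*
$$\mathcal R\le C\,b\,\big(\log^2(2n_\rho)+n\omega^2\big).$$
*(ii) If $k_{t+1}\le Bk_t$ for all $t$, then*
$$\mathcal R\ge c_B\,b\,\big(\log^2(2n_\rho)+n\omega^2\big).$$
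*(iii) For every hierarchy and every $\rho>2$,*
$$b\,(n\omega^2-1)\le\mathcal R\le b\,\big(n\omega^2+C_\rho\sqrt{n\log n}\big).$$

Thus the price is bounded independently of the graph exactly when the noise variance is known to within a factor smaller than two.

**Prior Work.** Graph smoothing of expression arrays appears in Rapaport et al. [2]. Hoyos-Idrobo et al. [3] give conditions under which a single clustering reduces noise.

The closest results concern selection and aggregation of linear estimates under white noise of known variance $\epsilon^2$. Let $R^*=\min_tEL_t$. Kneip [4] obtained expected error $R^*+C(\epsilon\sqrt{R^*}+\epsilon^2)$. Exponential weighting gives the remainders $C\epsilon^2\log(T+1)$ (Leung and Barron [5]) and $C\epsilon^2\log(2+R^*/\epsilon^2)$ (Chernousova, Golubev and Krymova [6]). Bellec and Yang [7] reduced the remainder to $C\epsilon^2$ for all ordered smoothers, which include hierarchical averages.

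These results compare with the level that is best on average, whereas [1] concerns the realized errors $L_t$. The difference can be large. If $\|f_t-f_{t-1}\|^2=\epsilon^2(k_t-k_{t-1})$ for all $t$, then $EL_t$ is constant, and $E\min_tL_t$ lies below $R^*$ by at least $c\epsilon^2\sqrt n$. Against the realized minimum, Bellec [8] obtained the remainder $C\epsilon^2\log(T+1)$. His Theorem 6.2 tolerates a relative error of $1/8$ in the variance, which corresponds to $\rho\le9/7$.

Chen, Klusowski and Tan [9] show, for known variance, that stacking nested regressions improves in expectation on a level selected by a criterion such as AIC. Caron, Dedecker and Michel [10] treat selection under correlated noise, with a multiplicative loss in the error.

For local averaging, Theorem 4 gives a constant remainder against the realized minimum, allows an unknown correlated covariance, and identifies the exact range of $\rho$ in which this is possible. Theorem 3 removes the ordering assumption of [7] for projections of distinct ranks. We do not treat kernel smoothers, which [1] and [7] also cover.

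**Method.** Our estimate solves a game built from pairwise comparisons of levels, in the spirit of Birgé's estimation by tests [11]. Using the gain from mixing to absorb random fluctuations is the idea of $Q$-aggregation [12, 8]. Localizing around the level of least expected error follows [7]. The number two is related to the classical range of James–Stein shrinkage constants [13], which also appears in [9]. The lower bounds use the familiar device of a Gaussian signal that imitates noise. The main new steps are the comparison with the realized minimum (Lemma 3) and the evaluation of the game (Lemmas 5 and 6).

Section 2 sharpens the non-monotonicity statement of [1]. Section 3 constructs the estimate and proves Theorem 2. Sections 4 and 5 prove the upper and lower bounds on the price, and Section 6 returns to gene expression.

## 2. Local averaging for denoising on graphs

**Definition 1:** A *chain* is a sequence of partitions $A_0,\dots,A_T$ of $G$ with $1=k_0<k_1<\dots<k_T=n$. It is a *hierarchy* if each partition refines the preceding one. We write $P_t$ for averaging over the clusters of $A_t$. This is an orthogonal projection of rank $k_t$, and $y_t=P_ty$.

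A hierarchy is what [1] calls a filter, and $(y_t)$ is then a martingale on $G$. For any chain,
$$L_t=\|f-f_t\|^2+\langle\eta,P_t\eta\rangle.\tag{2.1}$$
Put $d_t=k_t-k_{t-1}$ and $e_t=\|f_t-f_{t-1}\|^2$.

**Theorem 1**: *For a hierarchy and $0\le t_0\le t_1\le T$, let $\Omega$ be the event that $L_0>\dots>L_{t_0}$ and $L_{t_1}<\dots<L_T$. Then, over covariances satisfying (1.2),*
$$\min_\Sigma P(\Omega)=\prod_{1\le t\le t_0}P(\chi^2_{d_t}<e_t/b)\ \prod_{t>t_1}P(\chi^2_{d_t}>e_t/a).\tag{2.2}$$
*If $d=\min_{t>t_1}d_t\ge2$, the minimum of the second product over $\|f\|\le R_0$ is $P(\chi^2_d>R_0^2/a)$.*

**Proof:** The maps $Q_t=P_t-P_{t-1}$ are mutually orthogonal projections, and (2.1) gives $L_t-L_{t-1}=\|Q_t\eta\|^2-e_t$. We use Anderson's inequality [14]: translating a centered Gaussian vector cannot increase its probability of lying in a symmetric convex set.

An $N(0,bI)$ vector is distributed as $\eta$ plus an independent vector. Hence the probability that $\|Q_t\eta\|^2<e_t$ for all $t\le t_0$ is at least the first product.

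Given $P_{t-1}\eta$, the vector $Q_t\eta$ is Gaussian. Its covariance is a Schur complement in a compression of $\Sigma$, so it is at least $aI$ on the range of $Q_t$. Therefore
$$P\big(\|Q_t\eta\|^2>e_t\mid P_{t-1}\eta\big)\ge P(\chi^2_{d_t}>e_t/a).$$
Successive conditioning gives the lower bound in (2.2). Equality holds for $\Sigma=bP_{t_0}+a(I-P_{t_0})$.

For $d\ge2$ the $\chi^2_d$ density is log-concave, and so is $S(x)=P(\chi^2_d>x)$. Since $S(0)=1$, we have $S(x)S(x')\ge S(x+x')$. The second product is thus at least $S(R_0^2/a)$. Equality holds when $f$ has norm $R_0$ and lies in the range of a $Q_t$ with $t>t_1$ and $d_t=d$. ∎

**Remark.** Condition (1.1) gives $e_t\ge K(t-1)^2$, so for fixed $t_0$ the first product tends to one as $b\to0$. Now fix $a$, $R_0>0$ and an infinite sequence $(k_t)$, and consider hierarchies whose sizes form an initial segment of it. The second product tends to one as $t_1\to\infty$, uniformly over these hierarchies and $\|f\|\le R_0$, *if and only if $d_t\to\infty$*. Sufficiency is in the theorem, and necessity follows by putting $f$ in the range of a single $Q_t$. This condition replaces the geometric growth in (1.1).

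Some restriction on the size of $f$ is needed here, and one is implicit in the proof in [1]. Indeed, multiplying $f$ by a large constant preserves (1.1) and makes the error likely to decrease at every level. The results below need no such restriction.

## 3. Graph martingale approximations without supervision

We treat two cases together:

* **Case I:** a hierarchy, with any $\Sigma$ satisfying (1.2).
* **Case II:** an arbitrary chain, with $\Sigma=\epsilon^2I$, $a\le\epsilon^2\le b$ and $\rho<2$.

Put $\gamma=2/\rho-1$. In all definitions, lemmas and proofs below we divide $y$ by $\sqrt b$, so that $b=1$ and $\gamma=2a-1$. Define the observable quantities
$$d_{st}=|k_s-k_t|,\qquad D_{st}=\|y_s-y_t\|^2,\qquad H_{st}=D_{st}+d_{st},$$
$$U_{st}=\|y_t\|^2-\|y_s\|^2+\begin{cases}2\min(d_{st},D_{st}),&s\ge t,\\ -2a\,d_{st},&s<t.\end{cases}$$
We will see that $U_{st}$ bounds $L_s-L_t$ from above, up to fluctuations. For a probability vector $\theta$ on $\{0,\dots,T\}$ let
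$$y_\theta=\sum_s\theta_sy_s,\qquad V(\theta)=\sum_s\theta_s\|y_s\|^2-\|y_\theta\|^2=\frac12\sum_{s,t}\theta_s\theta_tD_{st}.$$

**Definition 2:** Let $\varphi\ge0$ be a function on $[0,\infty)$ with $\varphi(0)=0$. For probability vectors $\theta,\pi$ put
$$\Phi(\theta,\pi)=\sum_{s,t}\theta_s\pi_t\big[U_{st}+\varphi(H_{st})\big]-V(\theta).$$
Let $\hat\theta$ be the least-norm minimizer of $\max_\pi\Phi(\theta,\pi)$, and let $v$ be the minimum value. The *estimate with allowance $\varphi$* is $\hat f=y_{\hat\theta}$.

The function $\Phi$ is convex quadratic in $\theta$ and affine in $\pi$. Thus $\hat\theta$ is found by convex quadratic programming, and the minimax theorem for continuous convex-concave functions on compact convex sets [15] gives
$$v=\max_\pi\min_\theta\Phi(\theta,\pi).\tag{3.1}$$

**Lemma 1:** *For every $t$,*
$$\|\hat f-f\|^2-L_t\le v+\sum_s\hat\theta_s\big[L_s-L_t-U_{st}-\varphi(H_{st})\big].\tag{3.2}$$
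*If $\rho<2$, then $v\le\sup_{h\ge0}[\varphi(h)-\gamma h/4]$.*

*Proof:* The first claim follows from $\|y_\theta-f\|^2=\sum_s\theta_sL_s-V(\theta)$, taking $\pi$ to be the point mass at $t$. For the second, the inequality $2\min(d,D)\le(1+\gamma/2)d+(1-\gamma/2)D$ gives
$$U_{st}+U_{ts}-D_{st}=2\min(d_{st},D_{st})-(1+\gamma)d_{st}-D_{st}\le-\frac\gamma2H_{st}.$$
Hence $\Phi(\pi,\pi)\le\sum_{s,t}\pi_s\pi_t[\varphi(H_{st})-\gamma H_{st}/4]$, and (3.1) applies. ∎

Let $\Delta_{st}=\|f_s-f_t\|^2+\operatorname{tr}[(P_s-P_t)^2]$. Since $\operatorname{tr}P_sP_t\le\min(k_s,k_t)$, we have
$$\operatorname{tr}[(P_s-P_t)^2]\ge d_{st},\tag{3.3}$$
with equality for a hierarchy.

**Lemma 2:** *In Case I or II, fix $s\ne t$ and $x>0$, and let $r=\sqrt{6x\Delta_{st}}+2x$. With probability at least $1-8e^{-x}$, the following all hold:*

(a) $L_s-L_t\le U_{st}+6r$;

(b) $L_s-L_t\le EL_s-EL_t+r$;

(c) $\Delta_{st}\le2H_{st}+4r$.

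*Proof:* For a standard Gaussian vector $g$ and a symmetric matrix $S$,
$$P\Big(\langle g,Sg\rangle-\operatorname{tr}S>2\sqrt{x\operatorname{tr}S^2}+2\|S\|_{\rm op}\,x\Big)\le e^{-x}$$
(see [8, Lemma 3.1]). Let $M=P_s-P_t$, so that $\|M\|_{\rm op}\le1$. For $S=M$ and $S=M^2$, apply this inequality to $\pm\Sigma^{1/2}S\Sigma^{1/2}$, and apply the Gaussian tail bound to $\pm\langle\eta,Sf\rangle$. Outside an event of probability at most $8e^{-x}$, both choices of $S$ satisfy
$$|\langle\eta,Sf\rangle|+|\langle\eta,S\eta\rangle-\operatorname{tr}\Sigma S|\le\sqrt{2x}\,\|Mf\|+2\sqrt{x\operatorname{tr}M^2}+2x\le r.\tag{3.4}$$
Together with (2.1), this gives (b). Expanding $D_{st}=\|Mf+M\eta\|^2$ gives
$$\|Mf\|^2+\operatorname{tr}\Sigma M^2\le D_{st}+2r.\tag{3.5}$$
This implies (c), since $\operatorname{tr}M^2=d_{st}$ in Case I and $\Sigma\ge I/2$ in Case II.

Finally,
$$L_s-L_t=\|y_t\|^2-\|y_s\|^2+2\langle\eta,My\rangle,\qquad \langle\eta,My\rangle\le\operatorname{tr}\Sigma M+r.$$
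In either case, $\operatorname{tr}\Sigma M\le-ad_{st}$ if $s<t$, and $\operatorname{tr}\Sigma M\le d_{st}$ if $s>t$. For $s>t$ we also have $\operatorname{tr}\Sigma M\le\operatorname{tr}\Sigma M^2$, by $M=M^2$ in Case I and by (3.3) in Case II. By (3.5) this is at most $D_{st}+2r$, which proves (a). ∎

We can now give the precise form of Theorem 2.

**Theorem 2**: *Let $\rho<2$. In Case I or II, the estimate with allowance $\varphi(h)=\gamma h/4$ satisfies, for every $f$,*
$$P\big(\operatorname{exc}(\hat f)>0\big)\le16\sum_{s<t}\exp\Big\{-c\gamma^2\Big(k_t-k_s+\frac{\|f_t-f_s\|^2}{b}\Big)\Big\},\tag{3.6}$$
*where $c=10^{-5}$. Under (1.1), the right side tends to zero as $b\to0$, at a rate depending only on $\rho$, $C_0$ and $K$.*

**Proof:** Lemma 1 gives $v\le0$. Apply Lemma 2 to each ordered pair with $x=c\gamma^2\Delta_{st}$, so that $r\le\gamma\Delta_{st}/100$. Part (c) gives $\Delta_{st}\le3H_{st}$, and hence $6r\le\gamma H_{st}/4$. By (a), every bracket in (3.2) is then nonpositive. A union bound and (3.3) give (3.6).

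Under (1.1), for $s<t$ we have $k_t-k_s\ge d_t+(t-1-s)$ and
$$\|f_t-f_s\|\ge\|f_s-f\|-\|f_t-f\|\ge K(t-1).$$
Also $d_t\ge(C_0-1)C_0^{t-1}$. In the original units, the right side of (3.6) is therefore at most
$$\frac{16}{1-e^{-c\gamma^2}}\sum_{t=1}^\infty\exp\Big\{-c\gamma^2\Big((C_0-1)C_0^{t-1}+\frac{K(t-1)^2}{b}\Big)\Big\}.$$
This tends to zero by dominated convergence. ∎

## 4. The price of regularization: upper bounds

For an arbitrary signal, many levels can be close together, and a union bound over all of them is too costly. The next lemma avoids this cost by comparing $\hat f$ with two levels at once. Put $\Lambda=2000$, and for $0<\delta\le1/2$ let
$$\ell=\log(72/\delta^5),\qquad \psi(h)=\delta h+\sqrt{\ell h}.$$
Throughout this section the allowance is $\varphi=\Lambda\psi$.

**Lemma 3:** *In Case I or II, for each $x\ge0$,*
$$P\big(\operatorname{exc}(\hat f)>v+600(\ell+x/\delta)\big)\le\delta e^{-x}.$$
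*Consequently, if $\bar v\ge0$ and $v\le\bar v$ for every $y$, then $E[\operatorname{exc}(\hat f)]_+\le\bar v+600(\ell+1)$.*

*Proof:* Let $o$ be a deterministic level minimizing $EL_t$. Apply Lemma 2 to each ordered pair $(s,t)$ with
$$x_{st}=x+\ell+\delta^2(d_{st}+d_{to}),$$
and write $r_{st}$ for the corresponding $r$. The $k_s$ are distinct integers, so $\sum_se^{-\delta^2d_{st}}\le3\delta^{-2}$ for each $t$. The total failure probability is thus at most $72\delta^{-4}e^{-\ell-x}=\delta e^{-x}$. Assume that no failure occurs.

By Lemma 2(c), with subscripts suppressed,
$$r\le\sqrt{12xH}+\sqrt{24xr}+2x\le\sqrt{12xH}+r/2+14x.$$
Hence $r_{st}\le28(\sqrt{x_{st}H_{st}}+x_{st})$. Since $d\le H$ and $\delta\le1/2$,
$$\sqrt{x_{st}H_{st}}\le\frac{x}{2\delta}+\sqrt{\ell H_{st}}+2\delta H_{st}+\frac\delta2H_{to},\qquad x_{st}\le\frac x{2\delta}+\ell+\frac\delta2(H_{st}+H_{to}).$$
With $\psi_{st}=\psi(H_{st})$ and $z=\ell+x/\delta$, it follows that
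$$r_{st}\le84(\psi_{st}+\psi_{to}+z).$$
Now use (3.2) and Lemma 2(a) at the levels $t$ and $o$, and Lemma 2(b) for the pair $(o,t)$. For every $t$ we obtain
$$\begin{aligned}
\|\hat f-f\|^2-L_t&\le v-1496\sum_s\hat\theta_s\psi_{st}+504\psi_{to}+504z,\\
\|\hat f-f\|^2-L_o&\le v-1496\sum_s\hat\theta_s\psi_{so}+504z,\\
L_o-L_t&\le168\psi_{to}+84z.
\end{aligned}$$
Both $\sqrt D$ and $\sqrt d$ satisfy the triangle inequality, so $\sqrt H$ does too. Therefore $\psi_{st}+\psi_{so}\ge\psi_{to}/2$. Adding the three inequalities gives
$$2\big(\|\hat f-f\|^2-L_t\big)\le2v+(672-748)\psi_{to}+1092z\le2v+1200z.$$
This holds for all $t$ simultaneously, which proves the tail bound. Integrating it gives the bound on the expectation. ∎

**Theorem 3**: *In Case II there is an estimate such that, for every $f$ and every $\epsilon^2\in[a,b]$,*
$$E[\operatorname{exc}(\hat f)]_+\le Cb\,\gamma^{-1}\log(2/\gamma).$$

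**Proof:** Take $\delta=\gamma/(8\Lambda)$. Lemma 1 gives $v\le\sup_h[\Lambda\sqrt{\ell h}-\gamma h/8]=2\Lambda^2\ell/\gamma$. Now apply Lemma 3. ∎

For the rest of this section the chain is a hierarchy. To bound $v$ through (3.1), we must answer each $\pi$ with a suitable $\theta$. For $1\le j\le T$ put
$$X_j=\|y_j-y_{j-1}\|^2,\qquad p_j=1-q_j=\sum_{t\ge j}\pi_t,\qquad w_j=1-u_j=\sum_{s\ge j}\theta_s .$$
Every nonincreasing sequence $(w_j)$ in $[0,1]$ comes from some $\theta$. We may therefore specify $\theta$ by making $w_j$ a nondecreasing function of $p_j$. We omit the index $j$ when convenient.

**Lemma 4:** *For $0\le\lambda\le1$,*
$$\Phi(\theta,\pi)\le\sum_j(\xi_jX_j+\zeta_jd_j)+\Lambda\sum_{s,t}\theta_s\pi_t\psi(H_{st}),\tag{4.1}$$
*where*
$$\xi=u^2-q(u+\lambda w),\qquad \zeta=(1+\lambda)wq-2aup.$$

*Proof:* Draw $s$ from $\theta$ and $t$ from $\pi$ independently. The events $t<j\le s$ and $s<j\le t$ have probabilities $w_jq_j$ and $u_jp_j$. By orthogonality, $D_{st}$ is the sum of the $X_j$ between the two levels, and $d_{st}$ is the corresponding sum of the $d_j$. Also $\|y_t\|^2-\|y_s\|^2$ has mean $\sum_j(p_j-w_j)X_j$, and $V(\theta)=\sum_jw_ju_jX_j$. Insert
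$$2\min(d,D)\le(1+\lambda)d+(1-\lambda)D$$
in the definition of $U_{st}$, and collect terms using $p-w-wu=u^2-q$. ∎

**Lemma 5:** *With $\delta=1/(160\Lambda\sqrt{n_\rho})$, every $y$ satisfies*
$$v\le32n\omega^2+C\log^2(2n_\rho).$$

*Proof:* Take $\lambda=1$ and $\sigma=32\Lambda\delta\le1/5$. Given $\pi$, set
$$\kappa=\frac12+\sigma-\frac p{16},\qquad Z=\kappa p+q,\qquad w=\frac{\kappa p}Z,\qquad u=\frac qZ .$$
Since $\kappa p$ increases with $p$, so does $w$. We have $7/16\le\kappa\le Z\le1$ and $q\le Z$. In particular,
$$w\le p,\qquad u\le3q.\tag{4.2}$$
Substitution gives
$$\xi=\frac{pq}{Z^2}\Big(-2\sigma q+\frac{pq}8-\kappa^2p\Big),\qquad \zeta=\frac{pq}Z\Big(2\sigma-\gamma-\frac p8\Big).$$
Let $\mu=\frac{pq}Z\big(\frac\sigma2+\frac p{16}\big)$. From $\kappa^2\ge\frac{49}{256}+\frac78\sigma$ we get $\xi\le-\mu$. Moreover
$$\zeta+\mu\le p\Big(\frac52\sigma-\gamma-\frac p{16}\Big)_+\le4\Big(\frac52\sigma-\gamma\Big)_+^2.$$
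With $m=\min(p,q)$ we have $\mu\ge\sigma m/4+m^2/32$. The first sum in (4.1) is therefore at most
$$4n\Big(\frac52\sigma-\gamma\Big)_+^2-\sum_j\Big(\frac{\sigma m_j}4+\frac{m_j^2}{32}\Big)(X_j+d_j).\tag{4.3}$$

For the second sum in (4.1), let $\tau$ be the largest index with $p_\tau\ge1/2$, where $p_0=1$. Put $h_t=H_{0t}-H_{0\tau}$, so that $H_{st}=|h_s-h_t|$ and $h_j-h_{j-1}=X_j+d_j$. Define $m(h)=m_j$ on $(h_{j-1},h_j)$ and $m(h)=0$ elsewhere. Since $m_j=p_j$ for $j>\tau$ and $m_j=q_j$ for $j\le\tau$,
$$\sum_t\pi_t\psi(|h_t|)=\int_{\mathbb R}m(h)\,\psi'(|h|)\,dh .$$
By (4.2), the same sum with $\theta$ in place of $\pi$ is at most three times this integral. As $\psi$ is increasing and subadditive, the last term of (4.1) is at most $4\Lambda$ times the integral. Combining this with (4.3),
$$\Phi(\theta,\pi)\le4n\Big(\frac52\sigma-\gamma\Big)_+^2+\int_{\mathbb R}\Big[2\Lambda m(h)\Big(\sqrt{\ell/|h|}-2\delta\Big)-\frac{m(h)^2}{32}\Big]dh.\tag{4.4}$$

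For $|h|\le\ell$ the integrand is at most $\Lambda\sqrt{\ell/|h|}$, since $m\le1/2$. For $\ell<|h|\le\ell/\delta^2$ it is at most $32\Lambda^2\ell/|h|$, by maximizing over $m$. For larger $|h|$ it is nonpositive. The integral is thus at most
$$4\Lambda\ell+128\Lambda^2\ell\log(1/\delta)\le C\log^2(2n_\rho).$$

Finally, $\frac52\sigma=1/(2\sqrt{n_\rho})$. If $n_\rho<n$, this equals $(2-\rho)/2\le\gamma$, and the first term of (4.4) vanishes. If $n_\rho=n$, that term is at most $2+32n\omega^2$, because $-\gamma\le2\omega$. The lemma follows from (3.1). ∎

A different answer to $\pi$ gives the exact constant above the threshold.

**Lemma 6:** *If $\rho>2$, there is a $\delta$ depending only on $\rho$ and $n$ such that $\ell\le C_\rho\log n$ and, for every $y$,*
$$v\le n\omega^2+C_\rho\sqrt{n\log n}.$$

*Proof:* Let $\nu=1-\omega$, so that $2a=(\nu-\omega)/\nu$. Take
$$\lambda=\frac{\nu(\nu-\omega)}{\nu^2+\omega^2}\in(0,1).$$
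The map $u\mapsto u^2/(u+\lambda(1-u))$ is an increasing bijection of $[0,1]$ that does not exceed $u$. Let $u^*(q)\ge q$ be its inverse. At $u=u^*(q)$ we have $\xi=0$ and $p(u+\lambda w)=w(u+\lambda)$. Consequently
$$\begin{aligned}(u+\lambda w)(\omega^2-\zeta)&=\omega^2(u+\lambda w)-(1+\lambda)wu^2+2auw(u+\lambda)\\&=(u-\nu)^2\Big(u+\frac{\lambda\omega^2}{\nu^2}\,w\Big).\end{aligned}$$
To verify the last identity, note that both sides are cubics in $u$, with $w=1-u$. Both have leading coefficient $1+\lambda-2a=1-\lambda\omega^2/\nu^2$, and both take the values $\lambda\omega^2,\,0,\,\omega^2$ at $u=0,\,\nu,\,1$. Thus $\zeta\le\omega^2$ at $u=u^*(q)$.

We perturb this choice to pay for the allowance. Let $\alpha=\sqrt{(\log n)/n}$ and
$$u=\min\{(1-\alpha)u^*(q)+\alpha q,\ q/a\}.$$
This is nondecreasing in $q$ and at least $q$, so $w\le p$. As a function of $u$, $\xi$ is convex, equals $-\lambda pq$ at $q$, and vanishes at $u^*(q)$. Hence $\xi\le-\alpha\lambda pq$. If $u=q/a$, then $\zeta\le0$. Otherwise $|u-u^*(q)|\le\alpha$, and $|\partial\zeta/\partial u|\le2$ gives $\zeta\le\omega^2+2\alpha$.

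Next, $\psi(h)\le2\delta h+\ell/\delta$, and
$$\sum_{s,t}\theta_s\pi_tH_{st}=\sum_j(w_jq_j+u_jp_j)(X_j+d_j)\le\frac2a\sum_jp_jq_j(X_j+d_j).$$
Choose $\delta=\alpha\lambda a/(4\Lambda)$. The total coefficient of each $X_j$ in the resulting bound for (4.1) is then nonpositive, so
$$\Phi(\theta,\pi)\le n\omega^2+3\alpha n+\Lambda\ell/\delta .$$
By (3.1) this proves the lemma. ∎

## 5. The price of regularization: lower bounds

**Lemma 7:** *For a hierarchy, suppose that an estimate satisfies $E[\operatorname{exc}(\hat f)]_+\le R<\infty$ for all $f$ and all $\Sigma$ in (1.2).*

(a) *If $\rho>2$, then $R\ge n\omega^2-1$.*

(b) *If $k_{t+1}\le Bk_t$ for all $t$, $3/2\le\rho\le3$, and $n_\rho\ge C_B$, then $R\ge c_B\log^2n_\rho$.*

(c) *If $k_1\le B$, then $R\ge c_B$.*

*Proof:* With $f=0$ and $\Sigma=I$ we have $y\sim N(0,I)$ and $EL_0=1$. Thus
$$E\|\hat f\|^2\le R+1\qquad\text{when }y\sim N(0,I).\tag{5.1}$$
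Now fix a level $t$, take $\Sigma=aP_t+(I-P_t)$, and draw $f$ from $N(0,(1-a)P_t)$ independently of the noise. Again $y\sim N(0,I)$, so (5.1) still applies. Conditioning on $y$, we may write
$$f=(1-a)y_t+\beta P_tg,\qquad\beta=\sqrt{a(1-a)},$$
where $g$ is standard Gaussian and independent of $y$. The excess is at least
$$\|\hat f-f\|^2-L_t=\|\hat f\|^2-\gamma\|y_t\|^2-2(1-a)\langle\hat f,y_t\rangle+2\beta\langle y_t-\hat f,P_tg\rangle.\tag{5.2}$$
The positive part of (5.2) therefore has expectation at most $R$.

(a) Take $t=T$ and write $E\|\hat f\|^2=ns^2$ with $s\ge0$. Taking expectations in (5.2) and using the Cauchy–Schwarz inequality,
$$R\ge n\big(s^2-2(1-a)s+1-2a\big).$$
The right side decreases on $[0,\omega]$ and equals $n\omega^2$ at $s=\omega$. This settles the case $s\le\omega$. If $s>\omega$, then (5.1) gives $R\ge n\omega^2-1$.

(b) We may assume $R\le\log^2n_\rho$. Consider a level with $\sqrt{n_\rho}\le k_t\le n_\rho$. The variable $\Gamma=\langle y_t,g\rangle/\|y_t\|$ is standard normal and independent of $y$, and
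$$E(P_tg\mid y,\Gamma)=\Gamma\,y_t/\|y_t\|.$$
Choose $z$ with $P(\Gamma>z)=n_\rho^{-1/8}$, and put $\mu=E(\Gamma\mid\Gamma>z)$. Then $\mu\sim\frac12\sqrt{\log n_\rho}$ as $n_\rho\to\infty$. Taking the expectation of (5.2) conditionally on $\Gamma>z$ gives
$$\begin{aligned}
Rn_\rho^{1/8}&\ge E\Big[\|\hat f\|^2-\gamma\|y_t\|^2-2(1-a)\langle\hat f,y_t\rangle+2\beta\mu\big(\|y_t\|-\|\hat f\|\big)\Big]\\
&\ge2\beta\mu\,E\|y_t\|-\gamma k_t-\beta^2\mu^2-2(1-a)E\langle\hat f,y_t\rangle .
\end{aligned}$$
Here $\beta\ge\sqrt2/3$ and $E\|y_t\|\ge\frac12\sqrt{k_t}$. Since $\gamma\le n_\rho^{-1/2}$, we have $\gamma k_t\le\sqrt{k_t}$. For large $n_\rho$, also $Rn_\rho^{1/8}+\beta^2\mu^2\le n_\rho^{1/4}\le\sqrt{k_t}$. It follows that
$$E\langle\hat f,y_t\rangle\ge c\sqrt{k_t\log n_\rho}.\tag{5.3}$$
For every such level, (5.3) refers to the same law $y\sim N(0,I)$, so these inequalities can be added.

Let $J=\lfloor\log n_\rho/(2\log(2B))\rfloor$. By the growth bound, for each $0\le i<J$ we can choose a level with
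$$(2B)^i\sqrt{n_\rho}\le k_t\le B(2B)^i\sqrt{n_\rho}.$$
These sizes lie in $[\sqrt{n_\rho},n_\rho]$, and consecutive ones differ by a factor of at least two. Let $W=\sum y_t/\sqrt{k_t}$, summed over the chosen levels. Since $E\langle y_s,y_t\rangle=\min(k_s,k_t)$,
$$E\|W\|^2\le J\sum_{i\in\mathbb Z}2^{-|i|/2}\le6J.$$
By (5.3) and (5.1),
$$cJ\sqrt{\log n_\rho}\le E\langle\hat f,W\rangle\le\sqrt{6J(R+1)},$$
which proves (b).

(c) Take $\Sigma=I$ and draw $f$ from $N(0,P_1)$. Then $y_1\sim N(0,2P_1)$, and given $y$ the signal has law $N(y_1/2,P_1/2)$. The range of $P_1$ has dimension between $2$ and $B$. Hence with probability at least $c_B$ we have $\|y_1-y_0\|\ge6$ and $\|y_1\|\le7$. On this event one of $y_0,y_1$ is at distance at least $3$ from $\hat f$. With conditional probability at least $c_B$, the signal is within distance $1$ of that point, and then $\operatorname{exc}(\hat f)\ge4-1=3$. ∎

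**Proof of Theorem 4:** Part (i) follows from Lemmas 3 and 5. Part (iii) follows from Lemmas 3, 6 and 7(a).

For (ii), Lemma 7(a) and (c) together give $\mathcal R\ge c_B(1+n\omega^2)$. This suffices when $n_\rho$ is bounded in terms of $B$, which includes all $\rho<3/2$. It also suffices when $\rho>3$, since then $\omega\ge1/4$. In the remaining case we combine it with Lemma 7(b). Multiplying by $b$ restores the original units. ∎

**Remark.** The threshold $\rho=2$ persists if the noise is known to be white. At the level $t=T$, the proof of Lemma 7 uses only $\Sigma=aI$ and $\Sigma=bI$, so Theorem 4(iii) holds unchanged. At $\rho=2$, (5.3) with $t=T$, together with (5.1), gives a price of at least $cb\log n$ for every hierarchy on a large graph.

## 6. Application: smoothed gene expression

In [1], expression arrays are averaged over partitions of a protein interaction network into $64,128,\dots,2048$ clusters, and the number of clusters is judged by the accuracy of a classifier. Partitions produced by separate runs of a clustering algorithm need not be nested. After adjoining the two trivial partitions they still form a chain. Theorems 2 and 3 therefore apply under the white Gaussian model of [1], provided the partitions are built independently of the array being smoothed. Each array then receives its own weights, and no class labels are used.

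Only a rough estimate of the noise is required. Suppose independent control measurements give $\hat\epsilon^2\sim\epsilon^2\chi^2_m/m$, and set $a=0.8\,\hat\epsilon^2$ and $b=1.2\,\hat\epsilon^2$. Then $\rho=3/2$, and $a\le\epsilon^2\le b$ with probability at least $1-2e^{-cm}$. Conditionally on such controls, both theorems hold. The number $m$ of controls need not grow with the number of genes.

If the partitions are nested, Theorem 4 also covers correlated measurement errors and unequal variances. Our numerical constants have not been optimized, and we have not tested the estimate on expression data.
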